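# On the existence of uniformly predictive matching priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A prior is a *uniformly predictive matching prior* (UPMP) if it removes the $O(n^{-1})$ coverage error of Bayesian predictive quantiles at every level. Sweeting (2008) showed that a UPMP is unique if it exists, and left open whether it can exist in a multiparameter model without group structure. We construct such models in every dimension $p\ge2$. They can be analytic, or can have any $p$ prescribed quantiles as free parameters, so that a single model approximates all continuous distributions. In contrast, the only analytic multiparameter exponential families with a UPMP are transformed normal families. We also sharpen the uniqueness theorem and settle the corresponding existence question for highest predictive density regions.

## Contents

1. Introduction
2. Review of predictive matching
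3. UPMPs: quantile matching
4. UPMPs: exponential families
5. UPMPs: highest predictive density region matching
6. Discussion

Appendix: Proof of Theorem 4.1

## 1. Introduction

A predictive distribution is usually consulted at many probability levels, so one would like a single prior to give correct frequentist coverage at all of them. In a transformation model the right Haar prior does this exactly, as shown by Severini, Mukerjee and Ghosh [5]; see [3] for a recent application to weather extremes. For general models, Datta, Mukerjee, Ghosh and Sweeting [2] derived the $O(n^{-1})$ coverage error. They also showed that, for a scalar parameter, only Jeffreys' prior can remove it at all levels. The subject is reviewed in [1].

The closest earlier work is that of Sweeting [6]. His main result, Theorem 3.2 there, says that in any dimension a UPMP is unique if it exists, and gives the gradient of its logarithm. It does not say when one exists. Sweeting was unable to find a two-parameter model without group structure in which his formula even defines a gradient, and he suggested that UPMPs are rare outside transformation models. We know of no later resolution of this question.

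The purpose of this article is to supply existence results. After a review in Section 2, we construct in Section 3 models of every dimension $p\ge2$ that have a UPMP but no transitive group structure, even locally. There we also show that in analytic models $p$ generic levels already give uniqueness and $p+1$ give uniform matching. Section 4 determines the multiparameter exponential families that have a UPMP. Section 5 treats highest predictive density regions, and Section 6 describes the limits of the results.

## 2. Review of predictive matching

Let $X_1,X_2,\ldots$ be independent copies of a variable $X$ on an open interval $I$, with distribution function $F(x;\theta)$ and density $f(x;\theta)$. The parameter space $\Omega\subset\mathbb R^p$ is open and connected. Write $\partial_t=\partial/\partial\theta_t$, $F_t=\partial_tF$ and $l_t=\partial_t\log f$. Let $g=(g_{st})$ be Fisher's information, with inverse $(g^{st})$. Repeated indices $s,t$ are summed.

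We call the model *regular* if $F$ and $g$ are smooth, $f>0$, $g$ is positive definite, and integrals of $f$ over intervals may be differentiated once under the integral sign. Univariate models are assumed regular throughout. The model is *analytic* if $F$ and $g$ are real analytic. A prior $\pi$ is a positive $C^1$ function, defined up to a constant factor. The number $3.14\ldots$ is written $\varpi$.

Let $Q(\theta,u)$ be the $u$-quantile and put $m_t(\theta,u)=F_t(Q(\theta,u);\theta)$. In the notation of [6], $m_t(\theta,u)=-\mu_t(\theta,1-u)$. Under the conditions of [2], the posterior predictive $u$-quantile $\hat Q_n(u)$ satisfies

$$P_\theta\{X_{n+1}\le \hat Q_n(u)\}=u-\frac{\partial_s(\pi g^{st}m_t)}{n\pi}+o(n^{-1}).$$

As in [6], we say that $\pi$ *matches at level $u$* if

$$\partial_s\{\pi(\theta)g^{st}(\theta)m_t(\theta,u)\}=0\quad\text{on }\Omega,\tag{2.1}$$

and that $\pi$ is a UPMP if (2.1) holds for all $u\in(0,1)$.

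Write $m_t'=\partial m_t/\partial u$. Differentiating $F_t(x;\theta)=m_t(\theta,F(x;\theta))$ in $x$ gives

$$l_t(x;\theta)=m_t'(\theta,F(x;\theta)),\qquad g_{st}=\int_0^1m_s'm_t'\,du.\tag{2.2}$$

Thus $m_1,\ldots,m_p$ are linearly independent functions of $u$. Two UPMPs satisfy $g^{st}m_t\,\partial_s\log(\pi_1/\pi_2)=0$ for all $u$ and so are proportional. This is the uniqueness result of [6].

To exclude hidden group structure we use a broad definition. A model is *locally transformational* if, for any $\theta,\theta^*\in\Omega$, there exist a bimeasurable bijection $\gamma$ of the sample space and a diffeomorphism $\bar\gamma$ between neighbourhoods of $\theta$ and $\theta^*$ such that $\bar\gamma\theta=\theta^*$ and $\gamma X$ has parameter $\bar\gamma\vartheta$ whenever $X$ has parameter $\vartheta$ near $\theta$. This covers all transformation models and their restrictions to open parameter sets.

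For such $\gamma$ we have
$$f(\gamma x;\bar\gamma\vartheta)/f(\gamma x;\theta^*)=f(x;\vartheta)/f(x;\theta)$$
outside a null set, which by continuity can be taken free of $\vartheta$. Differentiation shows that the score vectors at $\theta$ and $\theta^*$ have the same law up to the Jacobian matrix of $\bar\gamma$. Hence $\bar\gamma$ is an isometry for the metric $g$, and in a locally transformational model

$$K(\theta)=E_\theta\{(g^{st}l_sl_t)^2\}\quad\text{is constant.}\tag{2.3}$$

## 3. UPMPs: quantile matching

Our main result is the following.

**Theorem 3.1.** *Let $p\ge2$ and $0<a_1<\cdots<a_p<1$. On any open interval $I$ there is a regular model with $\Omega=\mathbb R^p$ such that*

*(i) the flat prior is its unique UPMP;*

*(ii) the map $\theta\mapsto(Q(\theta,a_1),\ldots,Q(\theta,a_p))$ is a diffeomorphism onto $\{x\in I^p:x_1<\cdots<x_p\}$;*

*(iii) the metric $g$ is complete;*

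*(iv) the model is not locally transformational.*

*Either of the following can be arranged in addition.*

*(a) If $a_k=2^{k-p-1}$, the model can be analytic, with (iv) holding on every nonempty open subset of $\Omega$.*

*(b) Given distribution functions $G_1,\ldots,G_p$ with smooth positive densities on $I$, and a compact interval $C\subset I$, the levels and the model can be chosen so that $F(x;e_k)=G_k(x)$ for all $x\in C$ and all $k$, where $e_k$ is the $k$th unit vector.*

The idea is to compose one-parameter groups in such a way that the parameters stay orthogonal. Orthogonality is a familiar aid in parametric matching [7]. Here we enforce it by repeated reflection, in a pattern resembling the Helmert contrasts.

Put $a_{p+1}=1$ and, for $1\le j\le p$, define
$$I_j=[a_j,a_{j+1}],\qquad c_j=\frac{a_j}{a_{j+1}-a_j},\qquad \rho_j(u)=c_j(a_{j+1}-u).$$
Thus $\rho_j$ folds $I_j$ onto $[0,a_j]$. Say that a smooth function $v$ on $[0,1]$ has *type $k$* if $v(0)=0$ and

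$$v=v\circ\rho_k\ \text{ on }I_k,\qquad v=-c_j^{-1}\,v\circ\rho_j\ \text{ on }I_j\quad(k<j\le p).\tag{3.1}$$

Such a function vanishes at $0,a_{k+1},\ldots,a_{p+1}$. Its flow $\phi_\tau$, defined by $d\phi_\tau/d\tau=v\circ\phi_\tau$ and $\phi_0(u)=u$, therefore consists of increasing diffeomorphisms of $[0,1]$ that fix these points.

**Lemma 3.2.** *For each $k$, let $v_k$ have type $k$, be positive on $(0,a_k]$ and have flow $\phi^k$. Let $F_0$ be a distribution function with a smooth positive density on $I$. Then*

$$F(x;\theta)=\phi^1_{\theta_1}\circ\cdots\circ\phi^p_{\theta_p}\circ F_0(x)\tag{3.2}$$

*defines a regular model with properties (i)–(iii).*

*Proof.* Let $\Psi_k=\phi^1_{\theta_1}\circ\cdots\circ\phi^{k-1}_{\theta_{k-1}}$, with $\Psi_1$ the identity. The chain rule gives

$$m_k(\theta,\Psi_k(y))=\Psi_k'(y)v_k(y).\tag{3.3}$$

Hence $m_k$ and $g_{kk}$ depend on $\theta$ only through $\theta_1,\ldots,\theta_{k-1}$. Also $g_{kk}>0$, because $m_k$ vanishes at $u=0$ but not identically.

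For $i<j$, (3.1) says that $\rho_j'v_i=v_i\circ\rho_j$ on $I_j$, so $\phi^i_\tau\circ\rho_j=\rho_j\circ\phi^i_\tau$ there. For $j\ge k$ it follows that $\Psi_k$ preserves $I_j$, and that on $I_j$
$$\Psi_k\circ\rho_j=\rho_j\circ\Psi_k,\qquad \Psi_k'\circ\rho_j=\Psi_k'.$$
By (3.3), $m_k(\theta,\cdot)$ has type $k$ for every $\theta$. Differentiating (3.1) now yields

$$m_k'=-c_k\,m_k'\circ\rho_k\ \text{ on }I_k,\qquad m_k'=m_k'\circ\rho_j\ \text{ on }I_j\quad(j>k).\tag{3.4}$$

For $i<k$, a change of variable gives
$$\int_{I_k}m_i'm_k'=-\int_0^{a_k}m_i'm_k',\qquad \int_{I_j}m_i'm_k'=c_j^{-1}\int_0^{a_j}m_i'm_k'\quad(j>k).$$
The first identity makes the integral over $[0,a_{k+1}]$ zero. By the second and induction, the integral over $[0,1]$ is zero. Thus $g$ is diagonal and positive definite. The other regularity conditions follow from smoothness of the flows on $[0,1]$.

For the flat prior, (2.1) becomes $\sum_k\partial_k(m_k/g_{kk})=0$. Every term vanishes, which with the uniqueness result of Section 2 proves (i).

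The flows $\phi^i$ with $i<k$ fix $a_k$, so
$$F_0(Q(\theta,a_k))=\phi^p_{-\theta_p}\circ\cdots\circ\phi^k_{-\theta_k}(a_k).$$
Since $v_k>0$ on $(0,a_{k+1})$, the map $\theta_k\mapsto\phi^k_{-\theta_k}(a_k)$ is a diffeomorphism from $\mathbb R$ onto that interval. Thus $\theta_p\mapsto Q(\theta,a_p)$ is a diffeomorphism onto $I$. For $k<p$ and fixed $\theta_{k+1},\ldots,\theta_p$, the map $\theta_k\mapsto Q(\theta,a_k)$ is a diffeomorphism onto the part of $I$ below $Q(\theta,a_{k+1})$. This triangular structure proves (ii).

Finally, consider a curve of finite $g$-length. Along it $\theta_1$ is bounded, because $g_{11}$ is constant. Then $g_{22}$ is bounded away from zero, so $\theta_2$ is bounded, and so on. The curve stays in a compact set, which proves (iii). □

*Proof of Theorem 3.1.* Fix $0<\epsilon<a_1$. On $[0,a_k]$ choose $v_k$ to be smooth, positive away from zero, equal to $e^{-1/u}$ on $(0,\epsilon]$ and equal to $1$ near $a_k$. Extend it by (3.1). The extension is smooth, since it is constant near $a_k$ and vanishes to infinite order at the later junctions. Lemma 3.2 gives (i)–(iii).

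For (iv), take $\theta=(\tau,0,\ldots,0)$ and write $\phi^1_\tau(\epsilon)=a_2-\delta$. Then $\delta\downarrow0$ as $\tau\to\infty$. We have $v_2=v_1$ on $[0,\epsilon]$ and $(\phi^1_\tau)'v_1=v_1\circ\phi^1_\tau$, so (3.3) gives $m_2=v_1$ on $[0,a_2-\delta]$. Since $v_1(a_2)=v_1'(a_2)=0$, it also gives $m_2(\theta,a_2)=1$. By the Cauchy–Schwarz inequality,
$$A:=\int_{a_2-\delta}^{a_2}(m_2')^2\ge\frac{\{1-v_1(a_2-\delta)\}^2}{\delta}\to\infty,\qquad \int_0^1(m_2')^4\ge\frac{A^2}{\delta}.$$
From (3.4),
$$g_{22}=\frac1{a_3-a_2}\int_0^{a_2}(m_2')^2=\frac{A+O(1)}{a_3-a_2}.$$
Therefore $K\ge g_{22}^{-2}\int_0^1(m_2')^4\to\infty$. As $K$ is finite everywhere, (2.3) gives (iv).

For (a), take $F_0$ analytic and use instead
$$v_k(u)=(a_{k+1}/\varpi)\sin(\varpi u/a_{k+1}).$$
Here every $c_j=1$ and $v_k$ has type $k$, so Lemma 3.2 applies. The flow $\phi^k_\tau$ multiplies $\tan\{\varpi u/(2a_{k+1})\}$ by $e^\tau$. The flows are analytic on $\mathbb R\times[0,1]$, so $F$, $g$ and $K$ are analytic. It is therefore enough to show that $K$ is not constant on $\mathbb R^p$.

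Set $\theta_{p-1}=\tau$, with all other coordinates zero, and write $z=\varpi u$. Then (3.3) gives $m_k'=\cos(2^{p-k}z)$ for $k<p$, and
$$\varpi m_p=D^{1/2}\sin z,\qquad m_p'=(2D-1)D^{-1/2}\cos z,\qquad D=\cos^2z+e^{-2\tau}\sin^2z.$$
At $\tau=0$ we obtain
$$g^{st}l_sl_t=p+\sum_{j=1}^p\cos(2^jz),$$
so $K=p^2+p/2$. For $\tau\ge0$ we have $|m_p'|\le1$, and $(m_p')^2\to\cos^22z$ almost everywhere as $\tau\to\infty$. In the limit, the term $\cos2z$ in the last sum is replaced by a second copy of $\cos4z$. Dominated convergence gives $K\to p^2+p/2+1$, which proves (a).

For (b), take $F_0=\prod_kG_k$. Each $H_k=G_k\circ F_0^{-1}$ is a diffeomorphism of $(0,1)$ with $H_k(u)>u$. The quotient of $(0,1)$ by the iterates of $H_k$ is a smooth circle. Lifting a positively oriented vector field of period one from this circle gives a smooth $w_k>0$ on $(0,1)$ whose time-one flow is $H_k$.

Choose $[b_0,b_1]\subset(0,1)$ containing $F_0(C)$ and every $G_k(C)$. In the first construction above, take $\epsilon<b_0$, $a_1>b_1$ and $v_k=w_k$ on $[b_0,b_1]$. For $x\in C$, the trajectory from $F_0(x)$ to $G_k(x)$ stays in $[b_0,b_1]$. Hence $F(x;e_k)=\phi^k_1(F_0(x))=G_k(x)$. □

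**Example 1.** In (a), take $p=2$ and $F_0(x)=(2/\varpi)\arctan e^x$. Then (3.2) becomes
$$F(x;\theta)=\tfrac12+\varpi^{-1}\arctan\{e^{-\theta_1}\sinh(x+\theta_2)\}.$$
Equivalently, $X=\sinh^{-1}(e^{\theta_1}Z)-\theta_2$ with $Z$ standard Cauchy. This is a two-dimensional example of the kind sought in [6]. Its UPMP is $d\theta_1\,d\theta_2$.

**Corollary 3.3.** *For every $p\ge2$ there is one $p$-parameter model with a UPMP such that*
$$\inf_\theta\sup_x|F(x;\theta)-G(x)|\le\frac1{p+1}$$
*for every continuous distribution function $G$ on $I$. Further, given $\epsilon>0$ and a set of densities on $I$ that is compact in total variation, some model with a UPMP comes within $\epsilon$ of each of them in total variation.*

*Proof.* Take $a_k=k/(p+1)$. By (ii) we can make $F$ and $G$ share a quantile at each of these levels, and monotonicity gives the bound. For the second assertion, choose an $\epsilon/2$-net $G_1,\ldots,G_p$, with $p\ge2$, having smooth positive densities. Apply (b) with an interval $C$ of probability at least $1-\epsilon/2$ under every $G_k$. □

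A different construction links the existence problem to minimal surfaces.

**Example 2.** Let $v_1,\ldots,v_N$ be smooth functions with disjoint compact supports in $(0,1)$ and $\int(v_k')^2=1$. For an embedding $\chi:\Omega\to\mathbb R^N$, put
$$F(x;\theta)=\phi^1_{\chi_1(\theta)}\circ\cdots\circ\phi^N_{\chi_N(\theta)}(x).$$
Then $m_t=\sum_kv_k\,\partial_t\chi_k$, and $g$ is the metric induced by $\chi$. With $\pi=e^\zeta|g|^{1/2}$, equation (2.1) holds at all levels if and only if
$$\Delta_g\chi+g^{st}(\partial_s\zeta)\,\partial_t\chi=0,$$
where $\Delta_g$ is the Laplace–Beltrami operator. The first term is the mean curvature vector, which is normal to $\chi(\Omega)$, and the second is tangent to it. So a UPMP exists exactly when $\chi(\Omega)$ is a minimal submanifold, and it is then Jeffreys' prior.

We return to general models. Part (a) of the next theorem weakens the hypothesis of Sweeting's uniqueness theorem from all levels to finitely many. Parts (b) and (c) show that the improper prior and the restriction $p\ge2$ in Theorem 3.1 are unavoidable.

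**Theorem 3.4.** *(a) In an analytic model, for almost every $(u_0,\ldots,u_p)\in(0,1)^{p+1}$, at most one prior matches at the levels $u_1,\ldots,u_p$. Such a prior is a UPMP if and only if it also matches at $u_0$.*

*(b) If $g$ is complete, any UPMP is improper.*

*(c) If $p=1$ and a UPMP exists, the model is locally transformational.*

*Proof.* (a) Put $y^t=g^{st}\partial_s\log\pi$ and $d=\partial_s(g^{st}m_t)$. Then (2.1) reads

$$m_t(\theta,u)y^t(\theta)+d(\theta,u)=0.\tag{3.5}$$

Let $M=\det\{m_t(\theta,u_i)\}_{1\le i,t\le p}$. For fixed $\theta$, linear independence of the $m_t$ makes $M$ a nonzero analytic function of the levels. Hence, for almost every choice of levels, $M\ne0$ on a dense subset of $\Omega$. On that subset (3.5) determines $y$, and uniqueness follows by continuity.

Now let $M^*$ be the determinant with rows $(m_1,\ldots,m_p,d)(\theta,u_i)$, $0\le i\le p$. If $M^*\not\equiv0$, then for almost every choice of levels the $p+1$ equations (3.5) are inconsistent at some $\theta$. If $M^*\equiv0$, then wherever $M\ne0$ the row at any level $u$ is a linear combination of the rows at $u_1,\ldots,u_p$. A prior matching at those levels then matches at $u$, again by continuity.

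(b) Choose $u$ so that the vector field $Y^s=g^{st}m_t(\cdot,u)$ is not identically zero. Since $m_t=\operatorname{cov}(1\{X\le Q\},l_t)$, the squared length of $Y$ is $g^{st}m_sm_t\le u(1-u)$. By completeness its flow exists for all time, and by (2.1) this flow preserves $\pi\,d\theta$.

Since $\partial_sQ=-m_s/f$, we have $Y^s\partial_sQ\le0$, with strict inequality where $Y\ne0$. No point of the open set $\{Y\ne0\}$ is therefore recurrent. Poincaré's recurrence theorem shows that $\pi$ has infinite mass.

(c) As in [2], integrating (2.1) gives $\pi g^{-1}m_1=v(u)$. Reparameterise by $\tau=\int_{\theta_0}^\theta g/\pi$, so that $\partial F/\partial\tau=v(F)$. The solutions of this differential equation, from all starting values in $(0,1)$, exist on a common interval about $\tau=0$. Hence $v$ has a global flow $\phi$, and $F=\phi_\tau\circ F_0$ with $F_0=F(\cdot;\theta_0)$. The transformation $F_0^{-1}\circ\phi_{-h}\circ F_0$ of $X$ replaces $\tau$ by $\tau+h$. □

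Section 3 of [6] refers to a scalar example that has a UPMP but no group structure. By (c), this cannot happen in a regular model once nonlinear transformations and restricted parameter ranges are admitted.

## 4. UPMPs: exponential families

Consider now the models

$$f(x;\theta)=b(x)\exp\{\theta^\top T(x)-\psi(\theta)\},\tag{4.1}$$

where $b>0$ and $T:I\to\mathbb R^p$ are smooth. Assume that $T',\ldots,T^{(p)}$ are linearly independent at some point of $I$. This is automatic for analytic $T$: nonsingularity of $g$ makes the functions $T_1',\ldots,T_p'$ linearly independent, so their Wronskian is not identically zero.

**Theorem 4.1.** *Let $p\ge2$. The family (4.1) has a UPMP if and only if $p=2$ and, after an invertible affine change, $T=(y,y^2)$, where $y:I\to\mathbb R$ is a diffeomorphism and $y(X)\sim N(\nu,\sigma^2)$. The UPMP is then $d\nu\,d\sigma/\sigma$.*

The proof is in the Appendix. The result is in the spirit of Lindley's characterisation [4] of the one-parameter families whose fiducial distributions are posteriors.

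In particular, the two-parameter gamma, beta, inverse Gaussian and truncated normal families have no UPMP on any open parameter set. Neither does any analytic exponential family with $p\ge3$. By Theorem 3.4(a), in each of these models almost every set of $p+1$ levels admits no matching prior.

## 5. UPMPs: highest predictive density region matching

Here $X$ may be a vector. Let $A(\theta,\alpha)$ be the highest density region of probability $\alpha$, and put $\xi_t(\theta,\alpha)=\int_A\partial_tf$. The matching equation of [2] is (2.1) with $\xi_t$ in place of $m_t$. Theorem 4.1 of [6] shows that a UPMP is unique when the $\xi_t$ are linearly independent in $\alpha$. Existence without group structure was again left open for $p>1$.

**Theorem 5.1.** *For every $p\ge2$ there is an analytic model, not locally transformational, in which the $\xi_t$ are linearly independent and the flat prior is the unique UPMP for highest predictive density regions.*

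*Proof.* Take the model of Theorem 3.1(a) with $I=(0,1)$ and $F_0(x)=x$, and restrict $\theta$ to a bounded open cube. Choose $c>\sup|\partial\log f/\partial x|$, which is finite, and observe $Y=e^{cX}$. The density of $Y$ is $f(c^{-1}\log y;\theta)/(cy)$, which is strictly decreasing for every $\theta$. So is every posterior predictive density.

Highest density regions are therefore lower tails, and $\xi_t(\theta,\alpha)=m_t(\theta,\alpha)$. The functions $m_t$, $g$ and $K$ are unchanged by the transformation, so the result follows from Theorem 3.1. □

It was also conjectured in [6] that the $\xi_t$ are always linearly independent in the absence of a suitable group structure. This is false. Let $X$ be trivariate normal with identity covariance and mean $(\theta_1,\theta_2,\theta_1^2+\theta_2^2)$. Then $A$ is a ball about the mean, so $\xi_t\equiv0$ by symmetry and every prior solves the matching equation. The model is not locally transformational, because $g$ has nonconstant Gaussian curvature $4(1+4|\theta|^2)^{-2}$.

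## 6. Discussion

Uniform quantile matching forces a group structure when $p=1$ and in the exponential families of Section 4. In general it does not, and Corollary 3.3 shows that models with a UPMP can be arbitrarily flexible.

Like those of [6], our results concern the equation that removes the $O(n^{-1})$ error. We do not claim exact matching, or uniformity of the remainder as $p$ grows. Nor have we studied posterior propriety on all of $\mathbb R^p$. Since (2.1) is local, the models (3.2) may be restricted to any bounded cube. There the flat prior is proper and still matches, and the density of $F_0(X)$ is smooth and positive on the compact closure of the sample and parameter spaces. It would be interesting to know how large the next term in the coverage error is for these models.

## Appendix: Proof of Theorem 4.1

*Proof.* Sufficiency is the location-scale result of [2], since uniform quantile matching is unaffected by reparameterisation or by monotone transformation of $X$. Suppose conversely that $\pi$ is a UPMP. Put
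$$W=(F_1,\ldots,F_p)^\top/f,\qquad \eta=\nabla\psi,\qquad \kappa=b'/b,\qquad \mathcal E=\operatorname{span}(1,T_1,\ldots,T_p),$$
so that $g=\nabla\eta$. Primes on functions of $x$ denote $x$-derivatives.

*Step 1: two identities.* From $(fW)'=(T-\eta)f$ we get

$$W'+(\kappa+\theta^\top T')W=T-\eta.\tag{A.1}$$

By (2.2), at fixed $x$,
$$f\,\partial_sW_t=\partial_sm_t+m_t'm_s-m_tm_s',$$
with the right-hand side evaluated at $u=F(x;\theta)$. The last two terms cancel on contraction with $g^{st}$. Thus (2.1) gives $LW=0$ for every $x$, where $LZ=\pi^{-1}\partial_s(\pi g^{st}Z_t)$. It follows that $LW'=0$ as well. Applying $L$ to (A.1) yields

$$T'^\top g^{-1}W\in\mathcal E\quad\text{for every }\theta.\tag{A.2}$$

*Step 2: $W$ lies in a finite-dimensional space.* Let $J$ be any open interval on which neither $T_1'$ nor $\det(T',\ldots,T^{(p)})$ vanishes. Put $B_j=(T^{(j)})^\top g^{-1}W$. By (A.1),
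$$B_{j+1}=B_j'+(\kappa+\theta^\top T')B_j-(T^{(j)})^\top g^{-1}(T-\eta).$$
By (A.2) and induction, each $B_j(\cdot,\theta)$ lies in a finite-dimensional function space that does not depend on $\theta$. Solving for $W$ in terms of $B_1,\ldots,B_p$ shows that all the $W_t(\cdot,\theta)$ lie in one finite-dimensional space $V\subset C^\infty(J)$.

*Step 3: $W$ and $\eta$ are rational in $\theta$.* Let $N$ be the set of $z\in\mathbb R^p$ for which $z^\top T'$ takes both signs on $J$. It is open, and it is nonempty because $p\ge2$. The determinant condition makes the zeros of $z^\top T'$ isolated. Hence, for $z\in N$ and $w\in V$, the product $(z^\top T')w$ is constant only if $w=0$.

On $V\times\mathbb R$ define
$$A_\theta(w,c)=w'+(\kappa+\theta^\top T')w+c.$$
This map is represented by a finite matrix with entries affine in $\theta$. Suppose that it is injective for no $\theta$. Then, for $z\in N$, the equation $A_{rz}(w,c)=0$ has a nonzero solution rational in $r$, and necessarily $w\ne0$. If $r^dw_d$ is the leading term of $w$ at infinity, the coefficient of $r^{d+1}$ shows that $(z^\top T')w_d$ is constant. This is a contradiction.

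So some minor $\Delta(\theta)$ of order $\dim V+1$ is a nonzero polynomial. Since $A_\theta(W_t,\eta_t)=T_t$, Cramer's rule shows that $W$ and $\eta$ are rational in $\theta$, with denominator $\Delta$. We use these rational extensions from now on. The identities (A.1) and (A.2), with $g=\nabla\eta$ symmetric, remain valid for them.

*Step 4: $p=2$.* Let $\Delta_0$ be the leading homogeneous part of $\Delta$, and take $z\in N$ with $\Delta_0(z)\ne0$. The leading-term argument of Step 3, applied to (A.1), excludes a leading power $r^d$ with $d\ge0$ in $W(\cdot,rz)$. Thus $W=O(r^{-1})$, and then $\eta=O(1)$ by (A.1). Write
$$W=r^{-1}W^{[1]}+r^{-2}W^{[2]}+\cdots,\qquad \eta=\eta^{[0]}+r^{-1}\eta^{[1]}+\cdots.$$
Comparing coefficients in (A.1) gives

$$(z^\top T')W^{[1]}=T-\eta^{[0]},\qquad (z^\top T')W^{[2]}=-(W^{[1]})'-\kappa W^{[1]}-\eta^{[1]}.\tag{A.3}$$

As $\eta$ is bounded at infinity along an open set of rays, its numerators have degree at most $\deg\Delta$. So $\eta^{[0]}(z)$ is rational and homogeneous of degree zero. Also $\eta(rz)$ is smooth in $(1/r,z)$ at $1/r=0$ wherever $\Delta_0(z)\ne0$.

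By (A.3), $T(a)=\eta^{[0]}(z)$ at every zero $a$ of $z^\top T'$ in $J$. Since $T$ is injective on $J$, there is at most one such zero. If $p\ge3$, choose $x_1<x_2<x_3$ in $J$ with the $T'(x_i)$ linearly independent. For a nonempty open set of $z$, the values $z^\top T'(x_i)$ have signs $+,-,+$. This gives two zeros, a contradiction. Hence $p=2$.

*Step 5: an equation for $\kappa$.* Use $y=T_1$ as the variable on $J$. Equations (A.1)–(A.3) keep their form, with $W$ replaced by $T_1'W$ and $b$ by $b/|T_1'|$. Now $T=(y,T_2(y))$ with $T_2''\ne0$.

For $a\in J$ put
$$\beta_a=T_2'(a),\qquad z=(-\beta_a,1)^\top,\qquad S(y)=z^\top\{T(y)-T(a)\}.$$
Then $z\in N$, and $\Delta_0(z)\ne0$ except for finitely many $a$, which we exclude. With the rational function $R(\beta)=\eta^{[0]}(-\beta,1)$, Step 4 gives

$$T(a)=R(\beta_a),\qquad R_1'(\beta_a)=1/T_2''(a),\qquad R_2'(\beta)=\beta R_1'(\beta).\tag{A.4}$$

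Let $e=(1,0)^\top$. From (A.3), $e^\top W^{[1]}=(y-a)/S'$ and $z^\top W^{[1]}=S/S'$. At $y=a$ the function $S/S'$ has value $0$ and derivative $1/2$. The second equation in (A.3) therefore gives $z^\top\eta^{[1]}=-1/2$ and
$$S'z^\top W^{[2]}=\tfrac12-(S/S')'-\kappa S/S'.$$

Let $\Gamma$ be the matrix of the quadratic form $g(rz)$ in the basis $e,z$. We have $g(rz)z=d\eta(rz)/dr$ and $\partial_1\eta_1^{[0]}(z)=-1/T_2''(a)$. Hence
$$\Gamma_{11}=-\frac1{rT_2''(a)}+O(r^{-2}),\qquad\Gamma_{12}=O(r^{-2}),\qquad\Gamma_{22}=\frac1{2r^2}+O(r^{-3}).$$
For some constants $k_1,k_2,k_3$, the inverse matrix has entries
$$\Gamma^{11}=k_1r+O(1),\qquad\Gamma^{12}=k_2r+O(1),\qquad\Gamma^{22}=2r^2+k_3r+O(1).$$
The function in (A.2) equals
$$\Gamma^{11}e^\top W+\Gamma^{12}(z^\top W+S'e^\top W)+\Gamma^{22}S'z^\top W.$$
Its coefficient of $r^0$ must lie in $\mathcal E$, that is,
$$k_1\frac{y-a}{S'}+k_2\Big(\frac S{S'}+y-a\Big)+k_3S+1-2\Big(\frac S{S'}\Big)'-2\kappa\frac S{S'}\in\mathcal E.$$
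Using $(S/S')'=1-SS''/(S')^2$ and solving for $\kappa$, we find that for $y\ne a$

$$\kappa=\frac{S''}{S'}+\frac{E_1+S'E_2}{S},\tag{A.5}$$

where $E_1,E_2\in\mathcal E$ may depend on $a$.

*Step 6: $T$ traces a parabola.* By (A.4), $\eta^{[0]}$ is nonconstant. It is therefore finite, with nonzero derivative, at all but finitely many directions $z$. Make a linear change of $T$ and $\theta$ so that $(1,0)$ is such a direction. Shrink $J$ to keep $T_1'\ne0$, which does not alter $\eta^{[0]}$, and apply Step 5 in the new coordinates.

Since $R(\beta)=\eta^{[0]}(1,-1/\beta)$, the vector $R'=(1,\beta)^\top R_1'$ has exact order $\beta^{-2}$ at infinity. Hence $R_1'$ has exact order $\beta^{-3}$.

Express (A.5) in the variable $\beta=T_2'(y)$. Its right-hand side is a rational function that does not depend on $a$, and its first term is
$$\frac{S''}{S'}=\frac1{R_1'(\beta)(\beta-\beta_a)}.$$
Suppose that $R_1'(\beta_0)=0$ for some $\beta_0\in\mathbb C$. By (A.4), $R$ is holomorphic at $\beta_0$. The value of $S$ there is
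$$R_2(\beta_0)-R_2(\beta_a)-\beta_a\{R_1(\beta_0)-R_1(\beta_a)\}.$$
The derivative of this expression in $\beta_a$ is $R_1(\beta_a)-R_1(\beta_0)\not\equiv0$. So the value is nonzero for all but finitely many $a$, and for these $a$ the second term of (A.5) is holomorphic at $\beta_0$. Subtracting (A.5) for two such points $a\ne a^*$ shows that
$$\frac{\beta_a-\beta_{a^*}}{R_1'(\beta)(\beta-\beta_a)(\beta-\beta_{a^*})}$$
is holomorphic at $\beta_0$, which is false.

Thus $1/R_1'$ is a real cubic polynomial. It has no simple root, because the derivative of a rational function has no simple pole. Hence $R_1'=c(\beta-\beta_1)^{-3}$ with $c\ne0$ and $\beta_1$ real. By (A.4), $T_1$ is a nonconstant affine function of $(\beta-\beta_1)^{-2}$, and $T_2-\beta_1T_1$ is a nonconstant affine function of $(\beta-\beta_1)^{-1}$. After an invertible affine change, $T_2=T_1^2$ on $J$.

*Step 7: normality.* Let $J$ now be any open interval on which $T_2=T_1^2$ and $T_1'\ne0$. There $\det(T',T'')=2(T_1')^3\ne0$, so Steps 2–5 apply, with $S=(y-a)^2$. By (A.5), $\kappa$ is an affine function of $y$ plus multiples of $(y-a)^{-1}$ and $(y-a)^{-2}$. These multiples vanish because $\kappa$ is smooth at $a$.

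For $\theta$ outside a line we may therefore write $\kappa+\theta^\top T'=-(y-\nu)/\lambda$, with $\nu$ and $\lambda$ depending on $\theta$. Then (A.1) is solved by
$$W=-\lambda(1,y+\nu)^\top,\qquad\eta=(\nu,\nu^2+\lambda)^\top.$$
Apply the injectivity proved in Step 3, with $V$ enlarged to contain $1$ and $y$. It shows that these are the true $W$ and $\eta$ on a dense open subset of $\Omega$. In particular, $\lambda=\partial_1\eta_1=g_{11}>0$.

Fix $\theta$ in that subset. The function $\eta=\nabla\psi$ determines the moment generating function of $T(X)$ near zero. So $T(X)$ is distributed as $(Y,Y^2)$ with $Y\sim N(\nu,\lambda)$. Since $f>0$ and $T$ is continuous, $T_2=T_1^2$ throughout $I$.

The argument of this step now applies to any component interval of $\{T_1'\ne0\}$. In the original variable $x$, it gives $T_1'W_1=-g_{11}$ on that component. Since $W_1$ is continuous on $I$, the component has no endpoint inside $I$. Hence $y=T_1$ is a diffeomorphism from $I$ onto $\mathbb R$. Finally, $y(X)$ is normal for one $\theta$, and so by (4.1) for all $\theta$. □
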